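# THE COST OF DISCRETIZING MARKET SEGMENTS IN JOINT PRICING AND RESOURCE ALLOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouhtou and Erbs price services on a capacitated network for a continuum of customer segments, and approximate this problem by a mixed integer program with $N+1$ segments per market. We ask how much revenue is lost as $N$ grows, and how the segments should be chosen. We assume positive $C^1$ densities satisfying the strict form of their concavity condition. The answer depends on the strength $\rho$ of a matroid defined by the arcs saturated at the continuous optimum. Put $\kappa=2\rho/(1+\rho)\in[1,2]$. We construct one sequence of samplings, independent of the network and the data, that loses $O(N^{-\kappa})$ on every fixed instance. When the data are drawn from a joint density and $\rho$ is finite, the following also hold in probability. No sampling chosen without knowing the capacities has a loss of smaller order. Uniform sampling attains this order, whereas rounding the continuous tariffs loses order $1/N$. If $\rho>1$, the optimal tariff vector on the uniform grid is at a distance of order $N^{1/(1+\rho)}$ steps from the continuous one.

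**Keywords.** Revenue management, pricing, resource allocation, discretization, matroids, Diophantine approximation.

**Mathematics Subject Classification.** 90C11, 90C31, 05B35, 11J83.

## 1. INTRODUCTION

An operator selling point-to-point services must set a tariff on each market and share its arc capacities among the markets. Bouhtou *et al.* [6] formulated this problem as a mixed integer program when customers form finitely many segments. Bouhtou and Erbs [5] considered a continuum of segments and found a condition for concavity of the revenue. They also returned to the discrete model by sampling the segments in $N$ equal steps, and proved that this can only lower the revenue.

They gave no rate of convergence, and their experiments suggest an unusual one. In Table 2 of [5], the mean loss is 1.18% for $N=10$ and 0.11% for $N=50$ (three of the latter runs stopped before optimality). The ratio is about 10. A first order method would give 5, and a second order method 25.

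These are the two orders familiar from related models. Without capacities, a price grid loses $O(N^{-2})$ at a smooth optimum, as in Kleinberg and Leighton [11]. Bergemann *et al.* [2] obtain the same order for finite menus. With capacities, discretization is usually controlled by a first order bound, as in Besbes and Zeevi [3] or Shao *et al.* [14]. Manchiraju *et al.* [12] study discrete prices that may alternate over time, which convexifies the problem. For one fixed tariff per market and saturated arcs, we know of no earlier general bound better than $O(1/N)$.

A heuristic count suggests an intermediate order. Let $K$ markets share one saturated arc. Moving each tariff by up to $t$ steps costs about $t^2/N^2$, provided that the arc stays exactly full. These moves give about $t^K$ loads in a window of length $t/N$, so the best should miss the capacity by about $t^{1-K}/N$. The two costs balance at $N^{-2K/(K+1)}$.

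Our objective is to prove the corresponding law on any network, under the strict form of the concavity condition of [5]. The number $K$ is replaced by the strength of a matroid, an invariant studied for graphs by Cunningham [7]. The upper bound holds for every instance. The matching lower bound holds for random data of finite strength, and covers all samplings chosen without knowledge of the capacities.

Several ideas come from elsewhere. Repairing slack with cheap moves is the method of Dyer and Frieze [8] and Borst *et al.* [4] for random integer programs. There the number of variables grows, while our network is fixed. Sharing digit positions among summands goes back to the thin additive bases of Raikov and Stöhr (see [13]). Aka *et al.* [1] express homogeneous Diophantine exponents on manifolds of matrices through extremal ratios of dimension to rank. We need an inhomogeneous estimate with no loss in the exponent, and prove it directly.

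Section 2 defines the models and the strength. Section 3 reduces the loss to an approximation problem. Section 4 constructs the sampling, and Section 5 proves the lower bound. Uniform sampling is treated in Section 6. Section 7 gives consequences for solution methods, and examples.

## 2. THE SAMPLED PRICING AND RESOURCE ALLOCATION PROBLEM

### 2.1. CONTINUOUS AND DISCRETE MODELS

Let $\mathcal A$ be the set of arcs and $\mathcal M$ the set of markets. The routing matrix $M$ has entry 1 when an arc lies on the path of a market, and 0 otherwise. On market $k$, the segments $\alpha>0$ have probability density $\phi_k$. The numerical data are:

- the arc capacities $c>0$;
- the total demands $d_k>0$;
- the feature gaps $a_k\ne0$ between the competition and the operator;
- the competition tariffs and tariff ceilings, $0<T_k^c<\overline T_k$.

Following [5], put

$$\Phi_k(\alpha)=\int_\alpha^\infty\phi_k,\quad \bar\alpha_k=\frac{\overline T_k-T_k^c}{a_k}\quad\text{if }a_k>0;\qquad \Phi_k(\alpha)=\int_0^\alpha\phi_k,\quad \bar\alpha_k=-\frac{T_k^c}{a_k}\quad\text{if }a_k<0.$$

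For $\xi\in[0,1]$, the tariff $T_k^c+a_k\bar\alpha_k\xi$ attracts the demand $Q_k(\xi)=d_k\Phi_k(\bar\alpha_k\xi)$.

**Standing assumption.** On $(0,\infty)$, each $\phi_k$ is positive and $C^1$, and $\Phi_k\Phi_k''<2(\Phi_k')^2$.

This is the strict form of condition (8) in [5]. It holds for Weibull densities of shape at least 1, since $\Phi_k$ is then log-concave.

A *sampling* is a finite set $G$ with $\{0,1\}\subseteq G\subset[0,1]$. Consider

$$(P_G)\qquad V(G)=\max\Big\{\sum_k(T_k^c+a_k\bar\alpha_k\xi_k)\,y_k:\ \xi_k\in G,\ 0\le y_k\le Q_k(\xi_k),\ My\le c\Big\}.$$

For the uniform sampling $E_N=\{0,1/N,\dots,1\}$, this is the discrete model of [5], Section 7.2 (see Property 7.2 there). Taking $G=[0,1]$ gives the continuous model, whose value we call $V$. The *loss* of a feasible solution is $V$ minus its revenue, and we put

$$\Delta(G)=V-V(G).$$

Allowing a different sampling on each market would not change the orders below, since one can take their union.

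Let $[\underline q_k,\bar q_k]$ be the range of $Q_k$, and let $P_k(q)$ be the tariff attracting demand $q$. Extend $P_k$ as a constant on $[0,\underline q_k]$, and put $\theta_k(q)=qP_k(q)$. On $(\underline q_k,\bar q_k)$,

$$P_k'=-\frac{|a_k|}{d_k\phi_k}<0,\qquad \theta_k''=P_k'\Big(2-\frac{\Phi_k\Phi_k''}{(\Phi_k')^2}\Big)<0.$$

Thus $\theta_k$ is concave on $[0,\bar q_k]$, and

$$V=\max\Big\{\sum_k\theta_k(q_k):\ 0\le q\le\bar q,\ Mq\le c\Big\}.$$

Fix an optimal $q^*$. By Slater's condition there is $\lambda\ge0$ such that

$$\lambda\cdot(c-Mq^*)=0,\qquad \pi_k:=(M^{\mathsf T}\lambda)_k\in\partial\theta_k(q_k^*),\tag{1}$$

where $\partial$ denotes the superdifferential on $[0,\bar q_k]$.

### 2.2. THE STRENGTH OF AN OPTIMAL ALLOCATION

Let $B$ be the set of arcs saturated by $q^*$. The markets fall into three classes:

- the *free* markets $F$, with $\underline q_k<q_k^*<\bar q_k$;
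- the *rationed* markets $L$, with $0<q_k^*<\underline q_k$, which charge the ceiling and refuse some demand;
- the remaining markets $Z$, with $q_k^*\in\{0,\underline q_k,\bar q_k\}$.

Subscripts on $M$ select rows, then columns. The combinations of saturated constraints that involve no rationed market give the space

$$W=\{M_{BF}^{\mathsf T}\mu:\ \mu\in\mathbb R^B,\ M_{BL}^{\mathsf T}\mu=0\}\subseteq\mathbb R^F.$$

For $S\subseteq F$, let $W_S$ consist of the vectors of $W$ supported in $S$. Define the *strength* of $W$ and the associated exponent by

$$\rho=\min_{S:\,W_S\ne0}\frac{|S|}{\dim W_S}\ge1,\qquad \kappa=\frac{2\rho}{1+\rho}.\tag{2}$$

If $W=0$, put $\rho=\infty$ and $\kappa=2$. Informally, $\rho$ is the least number of adjustable tariffs per independent bottleneck.

We use the maximum norm on vectors. Fix a matrix $A$ whose rows have norm 1 and form a basis of $W$. Its kernel is $\{u:M_{BF}u\in\operatorname{Im}M_{BL}\}$. Seminorms with the same kernel are equivalent, so

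$$|Au|\asymp\operatorname{dist}(M_{BF}u,\operatorname{Im}M_{BL}).\tag{3}$$

Constants denoted by $C$, or implicit in $O$ and $\asymp$, may depend on the instance. They never depend on $N$ or on the sampling.

## 3. STUDY OF THE LOSS NEAR THE CONTINUOUS OPTIMUM

For $\xi\in[0,1]^F$, write $Q(\xi)=(Q_k(\xi_k))_{k\in F}$ and

$$\delta(\xi)=|Q(\xi)-q_F^*|^2+|A(Q(\xi)-q_F^*)|.$$

Define $\xi^*\in(0,1)^F$ by $Q(\xi^*)=q_F^*$. Put $b_k=Q_k'(\xi_k^*)\neq0$ and $A_b=A\operatorname{diag}(b)$. Taylor's formula near $\xi^*$, and compactness away from it, give

$$\delta(\xi)\asymp|\xi-\xi^*|^2+|A_b(\xi-\xi^*)|.\tag{4}$$

**Lemma 3.1.** *For every instance, every sampling $G$ and every $\xi\in G^F$, we have $\Delta(G)\le C\delta(\xi)$.*

*Proof.* Since $\Delta(G)\le V$, we may assume that $\delta=\delta(\xi)$ is small. Let $u=Q(\xi)-q_F^*$. Choose $v$, linearly in $u$, so that $M_{BF}u+M_{BL}v$ is orthogonal to $\operatorname{Im}M_{BL}$. Let $e$ equal $u$ on $F$, $v$ on $L$ and 0 on $Z$. Then $|e|^2=O(\delta)$, and $|M_Be|=O(\delta)$ by (3).

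The vector $q=q^*+e$ keeps every market in its class and respects the capacities outside $B$. Each tariff $P_k(q_k)$ is available in $(P_G)$: it corresponds to $\xi_k$ if $k\in F$, and to 0 or 1 otherwise. By (1),

$$\sum_k\theta_k(q_k)=V+\lambda_B\cdot M_Be+O(|e|^2)=V+O(\delta).$$

Keep these tariffs and sell $y=(1-C\delta)q$. Since $c>0$, this is feasible for a suitable $C$, and its loss is $O(\delta)$. □

Call an instance *regular* if $(q^*,\lambda)$ can be chosen so that:

- **(R1)** $\lambda_B>0$, and $\pi_k$ is interior to $\partial\theta_k(q_k^*)$ for $k\in Z$;
- **(R2)** $M_{B,F\cup L}$ has independent rows, and $M_{BL}$ has independent columns.

**Lemma 3.2.** *In a regular instance $q^*$ is unique, and every feasible solution $(\xi,y)$ of the continuous model has loss at least $\delta(\xi_F)/C$.*

*Proof.* Put $x_k=Q_k(\xi_k)$. By (1), the loss is

$$\varepsilon=\sum_k\big[\theta_k(q_k^*)+\pi_k(y_k-q_k^*)-\theta_k(y_k)\big]+\sum_ky_k\big[P_k(y_k)-P_k(x_k)\big]+\lambda\cdot(c-My).$$

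Every term is nonnegative. Since $\delta$ is bounded, we may assume that $\varepsilon$ is small.

In the first sum, concavity and $\theta_k''(q_k^*)<0$ give $|y_F-q_F^*|^2=O(\varepsilon)$, and (R1) gives $|y_Z-q_Z^*|=O(\varepsilon)$. The last term gives $|M_B(y-q^*)|=O(\varepsilon)$. When $\varepsilon=0$, these facts and (R2) force $y=q^*$, which proves uniqueness.

For $k\in F$, the number $y_k$ is close to $q_k^*>0$, where $P_k'<0$. Since $P_k$ is monotone, the second sum gives $x_k-y_k=O(\varepsilon)$. Hence $u=x_F-q_F^*$ satisfies

$$|u|^2=O(\varepsilon),\qquad |M_{BF}u+M_{BL}(y_L-q_L^*)|=O(\varepsilon).$$

Now apply (3). □

The first part of the next lemma follows the classical genericity argument of Spingarn and Rockafellar [15].

**Lemma 3.3.** *Fix the routing and the densities.*

1. *Almost every choice of $(c,d,a,T^c,\overline T)$ is regular.*
2. *When $(c,d)$ varies near a regular instance, regularity persists, the sets $B,F,L$ are constant, and $q^*$ is $C^1$.*
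3. *At a regular instance, $\nabla_cq_k^*\ne0$ whenever $w_k\neq0$ for some $w\in W$. Moreover, $(c,d)\mapsto b$ is a $C^1$ submersion.*

*Proof.* (1) Fix $d$, $a$ and $\overline T-T^c$. If $a_k<0$, the endpoint $\bar q_k$ has tariff zero and is never optimal. We may then extend $\theta_k$ to $[0,d_k)$ by the same formula, without changing the optimality conditions. With this convention, $\theta_k(q)=T_k^cq+\theta_k^0(q)$, where $\theta_k^0$ and its domain are fixed. The optimality conditions become

$$(T^c,c)=(M^{\mathsf T}\lambda-g,\ Mq+z),\qquad g_k\in\partial\theta_k^0(q_k),\qquad \lambda,z\ge0,\quad\lambda\cdot z=0.$$

The graph of $\partial\theta_k^0$ is a finite union of points and open $C^1$ curves: vertical ones for $Z$, a horizontal one for $L$, and the graph of the derivative for $F$. The complementarity condition on each arc defines a point and two open rays. So $(q,g,\lambda,z)$ ranges over finitely many $C^1$ manifolds of dimension at most $|\mathcal M|+|\mathcal A|$.

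By Sard's theorem, almost every $(T^c,c)$ has preimages only in the pieces of full dimension, and only where the differential is onto. The first property is (R1). On such a piece,

$$c_B=M_{B,F\cup L}\,q_{F\cup L}+\text{const},\qquad T_L^c=M_{BL}^{\mathsf T}\lambda_B+\text{const},$$

so the second property gives (R2). Fubini's theorem completes this part.

(2) Keep $q_Z$ at its breakpoints, and consider the equations

$$\theta_k'(q_k)=(M_B^{\mathsf T}\lambda_B)_k\quad(k\in F\cup L),\qquad M_Bq=c_B.\tag{5}$$

A vector $(e,\mu)$ in the kernel of their Jacobian satisfies $\sum_{k\in F}\theta_k''e_k^2=\mu\cdot M_Be=0$. Hence $e_F=0$, and (R2) gives $e_L=0$ and $\mu=0$. The implicit function theorem applies. The superdifferentials at the breakpoints do not depend on $(c,d)$, so all strict inequalities persist. The solution of (5) therefore remains optimal and regular.

(3) Given $w\in W$, put $e_j=w_j/\theta_j''(q_j^*)$ on $F$ and $e_j=0$ elsewhere. Together with a vector $\mu$ defining $w$, this solves the linearization of (5) for the capacity change $M_Be$. The derivative of $q_k^*$ in that direction is $e_k$, which is nonzero if $w_k\ne0$.

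Finally, for $k\in F$ and $t$ near 1, multiply $d_k$ by $t$ and add $(t-1)q_k^*$ to the capacities on its path. The multipliers and tariffs are unchanged. Thus $b_k$ is multiplied by $t$ and the other coordinates of $b$ are fixed. The differential of $b$ is therefore onto. □

## 4. A SAMPLING BASED ON DIGIT EXPANSIONS

We use the base packing theorem of Edmonds [9]: a matroid on $E$ has $p$ disjoint bases if and only if

$$|S|\ge p\,\big(\operatorname{rk}E-\operatorname{rk}(E\setminus S)\big)\quad\text{for all }S\subseteq E.$$

**Lemma 4.1.** *Let $J$ be a matrix with independent rows and columns indexed by $F$. Suppose that its row space has strength $p/s$, with $p,s$ positive integers. Then there are column bases $I_1,\dots,I_p$ such that each column belongs to at most $s$ of them.*

*Proof.* Write $W$ for the row space. Deleting the columns in $S$ lowers the rank by $\dim W_S$. Now take $s$ copies of each column. Given a set $S'$ of copies, let $S$ be the set of columns all of whose copies lie in $S'$. Deleting $S'$ lowers the rank by $\dim W_S$, and $|S'|\ge s|S|\ge p\dim W_S$. Edmonds' theorem applies. □

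For integers $p,m,h\ge1$ and $0\le s\le p$, let $D(p,s,m,h)$ be the set of numbers in $[0,1]$ of the form

$$j_0h^{-p}+\sum_{i=1}^pj_ih^{-p-i}.$$

Here the $j_i$ are integers, $0\le j_0\le h^p$, $|j_i|\le mh$ for $i\ge1$, and at most $s$ of $j_1,\dots,j_p$ are nonzero. Counting positions and digits gives

$$|D(p,s,m,h)|\le2^{p+1}(3m)^sh^{p+s}.\tag{6}$$

**Lemma 4.2.** *For $J$ as in Lemma 4.1, there is an integer $m$ with the following property. If $\xi^*\in[0,1]^F$ is farther than $(1+pm)h^{-p}$ from the boundary, then some $\xi\in D(p,s,m,h)^F$ satisfies*

$$|\xi-\xi^*|\le(1+pm)h^{-p},\qquad |J(\xi-\xi^*)|\le\|J\|\,h^{-2p}.$$

*Proof.* Take $m\ge\|J\|\max_i\|J_{I_i}^{-1}\|$. Round $\xi^*$ to a vector $\xi^0$ of multiples of $h^{-p}$. We construct $\xi^1,\dots,\xi^p$ with

$$|J(\xi^i-\xi^*)|\le\|J\|\,h^{-p-i}.\tag{7}$$

This holds for $i=0$. Given $\xi^{i-1}$, let $z$ be the vector supported on $I_i$ with $Jz=J(\xi^*-\xi^{i-1})$. Then $|z|\le mh^{-p-i+1}$. Round its coordinates toward zero to multiples of $h^{-p-i}$, and add the result to $\xi^{i-1}$. The new vector $\xi^i$ satisfies (7), and the added digits are at most $mh$ in absolute value.

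By Lemma 4.1, each coordinate receives at most $s$ nonzero digits. The total displacement is at most $(1+pm)h^{-p}$, so $\xi^p\in[0,1]^F$. Take $\xi=\xi^p$. □

Enumerate the triples $(p,s,m)$ once and for all. For the $n$-th triple, take the largest $h$ for which the right side of (6) is at most $2^{-n}(N-1)$, and skip the triple if there is none. Let $D_N$ be the union of the resulting sets with $\{0,1\}$. Then $|D_N|\le N+1$, and $D_N$ depends only on $N$.

**Theorem 4.1.** *For every network and every instance satisfying the standing assumption, regular or not,*

$$\Delta(D_N)=O(N^{-\kappa}).$$

*Proof.* Suppose that $\rho=p/s$ is finite. Scaling coordinates preserves strength, so Lemma 4.2 applies to $J=A_b$ and provides $m$. For large $N$, the set $D_N$ contains $D(p,s,m,h)$ with $h\ge N^{1/(p+s)}/C$. By (4) and Lemma 3.1,

$$\Delta(D_N)=O(h^{-2p})=O(N^{-2p/(p+s)})=O(N^{-\kappa}).$$

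If $\rho=\infty$, the second term in (4) is absent, and rounding to $D(1,0,1,h)$ gives $O(N^{-2})$. □

**Remark 4.1.** Separability is not needed for this construction. Consider maximizing $f$ subject to $g\le0$ on $[0,1]^n$, with $f,g$ of class $C^2$. Suppose that a maximizer $\xi^*$ lies in the open cube, and that its active Jacobian $J$ has independent rows spanning a space of strength $p/s$. Choose $v$ with $Jv=-\mathbf 1$, and apply Lemma 4.2 to the target $\xi^*+Ch^{-2p}v$. For large $C$ and then large $h$, Taylor's formula shows that the resulting point is feasible. Since $\nabla f(\xi^*)$ lies in the row space of $J$, the loss is $O(h^{-2p})$. So the grid $D_N^n$ again gives the exponent $2p/(p+s)$.

## 5. A LOWER BOUND FOR ARBITRARY SAMPLINGS

By a *random instance* we mean that the routing and the $\phi_k$ are fixed, and that $(c,d,a,T^c,\overline T)$ has a joint density. It is almost surely regular, and $\rho$ is a random variable with finitely many values. We write *w.h.p.* for "with probability tending to 1 as $N\to\infty$".

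Throughout, $\omega_N$ is any deterministic sequence tending to infinity. In the proofs we may assume $1\le\omega_N\le N$. A constant depending on the instance is w.h.p. smaller than any fixed positive power of $\omega_N$.

We also use a standard consequence of absolute continuity. Suppose that some events have probabilities tending to zero under the uniform law on each of countably many boxes. Then the same holds under any density carried by the union of the boxes.

In this section, $G_N$ is a sampling with at most $N+1$ points. It may depend measurably on all the data except $c$. Some restriction is necessary, since with full information one could sample the optimal tariffs themselves.

**Proposition 5.1.** *Fix $1\le\rho_0<\infty$ and numbers $\sigma_N\in(0,1]$, $\varepsilon_N>0$ such that*

$$\zeta_N:=N^{\rho_0}\sigma_N^{\rho_0-1}\varepsilon_N\to0.$$

*For a random instance, the probability that $\rho=\rho_0$ and that some $\xi\in G_N^F$ satisfies*

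$$|Q(\xi)-q_F^*|\le\sigma_N,\qquad|A(Q(\xi)-q_F^*)|\le\varepsilon_N\tag{8}$$

*tends to zero.*

*Proof.* Condition on all the data except $c$, so that the sets $Q_k(G_N)$ are fixed. By dominated convergence it suffices to treat the conditional probability.

By Lemma 3.3, we may take $c$ uniform on a small closed cube $U$ of regular instances with fixed $B,F,L$ and $\rho=\rho_0$. Let $S$ attain the minimum in (2), and put $n=\dim W_S$. Minimality implies that each $k\in S$ is in the support of a vector of $W_S$. By Lemma 3.3(3), we may thus also assume that, for each $k\in S$, one partial derivative of $q_k^*$ does not vanish on $U$. Then $q_k^*$ is Lipschitz on $U$ and has a bounded density. Constants in this proof are uniform over $U$.

Let the rows of $A_0$ form a basis of $W_S$. Then $|A_0u|\le C|Au|$, and $A_0u$ depends only on $u_S$. Write $A_0=\Lambda M_{BF}$ with $\Lambda M_{BL}=0$. The matrix $\Lambda$ has rank $n$. Since $q_Z^*$ is constant on $U$,

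$$A_0q_F^*=\Lambda c_B+\text{const}.\tag{9}$$

Divide each side of $U$ into $\lceil1/\sigma_N\rceil$ equal parts. For a subcube $U'$ and $k\in S$, let $\nu_k(U')$ count the points of $Q_k(G_N)$ within $\sigma_N$ of the set $q_k^*(U')$. Such a point is within $C\sigma_N$ of $q_k^*(c)$ for every $c\in U'$. The density bound therefore shows that the average of $\nu_k$ is at most $CN\sigma_N$.

Fix $\tau>0$. By Markov's inequality, all but a fraction $C/\tau$ of the subcubes satisfy $\nu_k\le\tau N\sigma_N$ for every $k\in S$. In such a subcube, at most $(\tau N\sigma_N)^{|S|}$ vectors $\xi_S$ can occur in (8). By (9), each confines $\Lambda c_B$ to a ball of radius $C\varepsilon_N$. It therefore serves at most a fraction $C(\varepsilon_N/\sigma_N)^n$ of the subcube.

Since $|S|=\rho_0n$, the probability of (8) is at most

$$C/\tau+C(\tau^{\rho_0}\zeta_N)^n.$$

Let $N\to\infty$, and then $\tau\to\infty$. □

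**Theorem 5.1.** *Consider a random instance and samplings $G_N$ as above, and fix $t>0$. Then w.h.p. either $\rho=\infty$ or both of the following hold:*

1. *$\Delta(G_N)\ge N^{-\kappa}/\omega_N$;*
2. *every feasible solution of $(P_{G_N})$ with $|\xi_F-\xi^*|\le t/N$ has loss at least $1/(\omega_NN)$.*

*Proof.* Treat each finite value of $\rho$ separately. For the first assertion take $\varepsilon_N=\sigma_N^2=N^{-\kappa}\omega_N^{-1/2}$. Then $\zeta_N=\omega_N^{-(\rho+1)/4}\to0$. So w.h.p. $\delta(\xi)>\varepsilon_N$ for every $\xi\in G_N^F$, and Lemma 3.2 gives $\Delta(G_N)\ge\varepsilon_N/C$.

For the second, take $\sigma_N=\omega_N^{1/(4\rho)}/N$ and $\varepsilon_N=\omega_N^{-1/2}/N$, so that $\zeta_N\le\omega_N^{-1/4}$. The solutions considered satisfy the first inequality of (8) w.h.p., and therefore violate the second. Lemma 3.2 applies again. □

## 6. UNIFORM SAMPLING CASE STUDY

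The uniform sampling has no fine digits. We show that for random data the differences between the demand steps $b_k/N$ play the same role.

We use the classical transference theorem (see [10]). For each $n$ there is $C_n$ with the following property. If a symmetric convex body $\mathcal K\subset\mathbb R^n$ has no nonzero integer point in its polar $\mathcal K^\circ$, then every translate of $C_n\mathcal K$ contains an integer point.

**Lemma 6.1.** *Fix $A$ with $\rho<\infty$. Let $b$ be uniform on a compact box disjoint from the coordinate hyperplanes. For $0<\eta\le1$, put $H=\eta t^{\rho-1}$ and*

$$\mathcal K=\{u\in\mathbb R^F:\ |u|\le t,\ |A_bu|\le1/H\}.$$

*For $t\ge t_0$, the probability that $\mathcal K^\circ$ contains a nonzero integer point is at most $C\eta$. Here $t_0$ and $C$ depend only on $A$ and the box.*

*Proof.* The polar is the symmetric convex hull of the coordinate vectors divided by $t$ and the rows of $HA_b$. So for every $z\in\mathcal K^\circ$ there is $w\in W$ with

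$$|w|\le H,\qquad|z_k-b_kw_k|\le1/t\quad(k\in F).$$

Suppose that $z$ is integral, with support $S\ne\emptyset$. Outside $S$ we have $|w_k|\le C/t$. The restriction map $W\to\mathbb R^{F\setminus S}$ has kernel $W_S$, so $w$ is within $C/t$ of $W_S$. On $S$ we have $|w_k|\ge1/C$. For large $t$, this situation is thus impossible unless $n:=\dim W_S\ge1$ and $H\ge1/C$.

In that case, fix a $1/t$-net of the ball of radius $H+C/t$ in $W_S$, with at most $C(Ht)^n$ points. Some net point $w'$ satisfies $|b_kw_k'-z_k|\le C/t$ for all $k\in S$.

For fixed $w'$, the probability that $b_kw_k'$ is within $C/t$ of a nonzero integer is $O(1/t)$. Indeed, it vanishes unless $|w_k'|$ exceeds a positive constant. There are then $O(|w_k'|)$ possible integers, and each confines $b_k$ to an interval of length $O(1/(t|w_k'|))$.

The $b_k$ are independent. By (2), the support $S$ therefore occurs with probability at most

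$$C(Ht)^nt^{-|S|}=C\eta^nt^{\rho n-|S|}\le C\eta.$$

Sum over $S$. □

**Theorem 6.1.** *For a random instance, w.h.p.*

$$\Delta(E_N)\le\omega_NN^{-\kappa}.$$

*Moreover, $\Delta(E_N)=O(N^{-\kappa}\log^2N)$ almost surely.*

*Proof.* Restrict to the event that $B,F,L$ are given sets. If $\rho=\infty$, rounding suffices, by (4) and Lemma 3.1. Otherwise, Lemma 3.3(3) shows that the law of $b$ on this event is absolutely continuous.

Apply Lemma 6.1 with $t=(N/\eta)^{1/(1+\rho)}$, so that $H=N/t^2$. If $\mathcal K^\circ$ has no nonzero integer point, there is an integer vector $j\in N\xi^*+C\mathcal K$. Then $\xi=j/N$ satisfies

$$|\xi-\xi^*|^2+|A_b(\xi-\xi^*)|\le Ct^2/N^2\le CN^{-\kappa}/\eta.\tag{10}$$

Take $\eta=\omega_N^{-1/2}$. The exceptional probability tends to zero on each box, and hence under the law of $b$. The right side of (10) tends to zero, so $\xi\in E_N^F$ for large $N$. The first assertion follows from (4) and Lemma 3.1.

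For the second, use the body associated with $2^i$ and $\eta=i^{-2}$ for all $N\in[2^i,2^{i+1})$. This changes (10) only by a constant factor. By the Borel–Cantelli lemma, almost every $b$ is exceptional for only finitely many $i$. □

**Remark 6.1.** Unlike Theorem 4.1, this rate fails on some regular instances. Let $K\ge2$ identical markets with $a_k<0$ share one arc of capacity $KQ_1(\gamma)$, where $\gamma>0$ is small and irrational. The arc has a positive multiplier, all markets are free with $\xi_k^*=\gamma$, and $\rho=K$. Lemma 3.2 and (4) give

$$\Delta(E_N)\ge\frac{\operatorname{dist}(KN\gamma,\mathbb Z)}{CN}.$$

By equidistribution, this has order $1/N$ on a set of integers $N$ of positive density. On the same instance, $\Delta(D_N)=O(N^{-2K/(K+1)})$.

## 7. CONSEQUENCES FOR SOLUTION METHODS

### 7.1. ROUNDING AND LINEAR RELAXATION

By Theorem 5.1(2), a search within a bounded number of steps of the continuous tariffs is only of first order when $\rho$ is finite. The next result says how far the discrete optimum lies.

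**Corollary 7.1.** *For a random instance, the following holds w.h.p. If $1<\rho<\infty$, every optimal solution of $(P_{E_N})$ satisfies*

$$\omega_N^{-1}N^{1/(1+\rho)}\le N|\xi_F-\xi^*|\le\omega_NN^{1/(1+\rho)}.$$

*Proof.* Note that $1-\kappa/2=1/(1+\rho)$. The upper bound follows from Lemma 3.2, (4) and Theorem 6.1.

For the lower bound, take $\sigma_N=N^{-\kappa/2}\omega_N^{-1/2}$ and $\varepsilon_N=N^{-\kappa}\omega_N^{(\rho-1)/4}$ in Proposition 5.1. Then $\zeta_N=\omega_N^{-(\rho-1)/4}\to0$. By Lemma 3.2 and Theorem 6.1, applied with $\omega_N^{(\rho-1)/8}$, optimal solutions satisfy the second inequality of (8) w.h.p. They therefore violate the first, and $|\xi_F-\xi^*|\ge\sigma_N/C$. □

The linear relaxation in [5] replaces each discrete revenue function by its concave envelope. Let $V_N^{\rm LP}$ be its value.

**Corollary 7.2.** *For a random instance, the following holds w.h.p. If $\rho<\infty$, then*

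$$\omega_N^{-1}N^{-\kappa}\le V_N^{\rm LP}-V(E_N)\le\omega_NN^{-\kappa}.$$

*Proof.* Concavity of the continuous revenue gives $V_N^{\rm LP}\le V$. For $k\notin F$, the envelope at $q_k^*$ is at least $\theta_k(q_k^*)$. For $k\in F$, it is at least the chord of $\theta_k$ between the neighbouring samples, whose value is $\theta_k(q_k^*)-O(N^{-2})$. Hence $V-V_N^{\rm LP}=O(N^{-2})$. Since $\kappa<2$, Theorems 5.1 and 6.1, applied with a sequence growing slowly enough, give the result. □

### 7.2. EXAMPLES

In the following examples all arcs are saturated and all markets are free. Each pattern occurs at regular instances. To obtain one, take $a_k<0$, $\lambda>0$ and $T_k^c>\pi_k$, let $q_k^*$ maximize $\theta_k(q)-\pi_kq$, and set $c=Mq^*$.

- **One arc shared by $K$ markets.** The space $W$ is spanned by $(1,\dots,1)$. Thus $\rho=K$ and $\kappa=2K/(K+1)$, as the introductory count suggested.

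- **A directed line of $n$ cities, with a market for each pair $i<j$.** The vectors of $W$ are the potential differences $w_{ij}=f_j-f_i$ on the complete graph. If deleting $S$ leaves $r$ components, then $\dim W_S=r-1$. Every city has a neighbour in each other component, so $|S|\ge n(r-1)/2$, with equality when $r=n$. Thus $\rho=n/2$ and $\kappa=2n/(n+2)$.

- **Two arcs shared by $K$ markets, with one more market on the second arc.** The difference of the two constraints isolates the extra market. Thus $\rho=\kappa=1$, however large $K$ is. The number of markets on each arc does not by itself determine the rate.

## 8. CONCLUSION

Under strict concavity, the revenue lost by sampling the segments is governed by the strength $\rho$ of the saturated constraints. On every fixed instance, $O(\varepsilon^{-1/2-1/(2\rho)})$ samples per market suffice for a loss $\varepsilon$, and they can be chosen without looking at the instance. For random data with finite strength and capacities unknown to the sampler, this order is optimal in probability, and the uniform sampling of [5] attains it.

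These results are asymptotic for a fixed network. We have not controlled the growth of the constants with its size, so they do not predict the numerical values in [5]. Estimates uniform in the network would be a natural next step. It also remains to decide whether $N^{\kappa}\Delta(E_N)$ has a limiting distribution.

## REFERENCES

[1] M. Aka, E. Breuillard, L. Rosenzweig and N. de Saxcé, Diophantine approximation on matrices and Lie groups. *Geom. Funct. Anal.* **28** (2018) 1–57.

[2] D. Bergemann, J. Shen, Y. Xu and E. Yeh, Nonlinear pricing with finite information. Cowles Foundation Discussion Paper 1981 (2015).

[3] O. Besbes and A. Zeevi, Blind network revenue management. *Oper. Res.* **60** (2012) 1537–1550.

[4] S. Borst, D. Dadush and D. Mikulincer, Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863.

[5] M. Bouhtou and G. Erbs, A continuous optimization model for a joint problem of pricing and resource allocation. *RAIRO Oper. Res.* **43** (2009) 115–143.

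[6] M. Bouhtou, G. Erbs and M. Minoux, Joint optimization of pricing and resource allocation in competitive telecommunications networks. *Networks* **50** (2007) 37–49.

[7] W.H. Cunningham, Optimal attack and reinforcement of a network. *J. ACM* **32** (1985) 549–561.

[8] M.E. Dyer and A.M. Frieze, Probabilistic analysis of the multidimensional knapsack problem. *Math. Oper. Res.* **14** (1989) 162–176.

[9] J. Edmonds, Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards* **69B** (1965) 73–77.

[10] R. Kannan and L. Lovász, Covering minima and lattice-point-free convex bodies. *Ann. of Math.* **128** (1988) 577–602.

[11] R. Kleinberg and T. Leighton, The value of knowing a demand curve: bounds on regret for online posted-price auctions, in *Proc. 44th IEEE Symposium on Foundations of Computer Science* (2003) 594–605.

[12] C. Manchiraju, M. Dawande and G. Janakiraman, Multiproduct pricing with discrete price sets. *Oper. Res.* **70** (2022), doi:10.1287/opre.2021.2222.

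[13] M.B. Nathanson, Thin bases in additive number theory. *Discrete Math.* **312** (2012) 2069–2075.

[14] Q. Shao, T. Mai and S.-F. Cheng, Constrained pricing in choice-based revenue management. arXiv:2501.01764.

[15] J.E. Spingarn and R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **4** (1979) 425–430.
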